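\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem*{restated}{Proposition~\ref{prop:main} (restated)}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{question}{Question}[section]

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\kl}[2]{\mathrm{KL}\left[#1\,\|\,#2\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tok}{\mathcal{O}}
\newcommand{\Prm}{\mathcal{P}_n}
\newcommand{\Del}{\mathcal{D}}
\newcommand{\xt}{x_{\mathrm{test}}}
\newcommand{\pp}{p_{\mathrm{prompt}}}

\title{The $\eps$-Non-Identifiability of In-Context Learning\\
Requires Only a Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

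\begin{abstract}
Does a language model that nearly matches its pre-training distribution
inherit that distribution's ability to learn in context?
\citet{reizinger} answered no for mixtures of hidden Markov models (HMMs):
within any KL divergence $\eps>0$ there is a model that answers a long prompt
incorrectly. In this paper, we give a simpler proof. We add mass $\eps$ to
wrong answers and normalize. No probability shrinks by more than a factor
$1+\eps$, which bounds the divergence, and the wrong answers win on any set of
prompts of total probability below $\eps$. A one-step estimate shows that all
long prompts together form such a set. For a sampled prompt, counting replaces
even this estimate, so the result holds for every pre-training distribution.
\end{abstract}

\section{Introduction}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}\toprule
 & \textbf{\citet{reizinger}} & \textbf{This paper}\\\midrule
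Construction & reorder the two likeliest outputs & add mass, normalize\\
KL bound & chain rule, then ratios by cases & $p\le(1+\eps)q$\\
Rarity of prompts & paths between delimiter states & one transition, or counting\\
Theorem of \citet{xie} & used & not used\\\bottomrule
\end{tabular}
\caption{\textbf{Comparison of the two proofs:} both exploit the rarity of
long prompts. In ours, the KL bound follows from the normalization alone.}
\label{tab:comparison}
\end{table}

In-context learning (ICL) is the ability to pick up a task from examples in a
prompt. \citet{xie} explain it for a model that equals its pre-training
distribution $p$, a mixture of HMMs. \citet[\S3.2]{reizinger} show that the
explanation does not survive approximation: a model $q$ with
$\kl{p}{q}\le\eps$ may fail at ICL. Their proof edits the next-token
distribution after each prompt and then computes the cost of the edits.
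\textbf{We fix the cost in advance, so that no such computation is needed}
(Table~\ref{tab:comparison}).

\textit{Why does a small budget suffice?} No continuation of a prompt $s$ has
joint probability above $p(s)$. Any continuation that receives more than
$p(s)$ extra mass therefore becomes the prediction, whatever $p$ predicted
before. Our \textbf{contributions} are:
\begin{itemize}[nosep,leftmargin=*]
\item proving the proposition of \citet{reizinger} from this observation,
with one model that fails on all prompts of a given length and with the same
exponential rate (\S\ref{sec:main}, Appx.~\ref{app:proof});
\item showing that, for a sampled prompt, no assumption on $p$ is needed
(\S\ref{sec:main});
\item settling what holds under each of two readings of the original
delimiter assumption (Appxs.~\ref{app:framework} and~\ref{app:example}).
\end{itemize}

\section{Background}

\textbf{$\eps$-non-identifiability.}
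\citet{reizinger} call a property of $p$ $\eps$-non-identifiable if some $q$
with $\kl{p}{q}\le\eps$ lacks it. Theirs is the only earlier proof for ICL
that we know. We keep two of its ideas: to target only the token that follows
a prompt, and to use the regularly spaced delimiters to show that prompts are
exponentially rare. \citet{velickovic} study a related gap between perplexity
and correctness for Transformers on a copying task.

\textbf{Mixtures and likelihood.}
Mixing a good model with an arbitrary one costs at most a constant in
log-likelihood. This argument is due to \citet{oord}, as presented by
\citet[\S3.2]{theis}, and it is exactly our KL bound. \citet[\S3.3]{theis}
also observe that the good component keeps control of predictions on typical
inputs. Conversely, \citet{wolf} show that a component of small weight can
take control on suitable prompts, provided that it is distinguishable from the
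rest of the model. We are free to design the component, so we need no such
condition. The counting argument that we use for sampled prompts is standard
in source coding.

\section{Non-identifiability of ICL by normalization}\label{sec:main}

\textbf{Setting.}
The vocabulary $\Tok$ is finite and contains a delimiter $\#$ and at least one
other token. The pre-training distribution is
$p=\int p(\cdot\mid\theta)\,p_0(d\theta)$, where each $p(\cdot\mid\theta)$ is
an HMM with hidden states $h_1,h_2,\dots$. The states in a set $\Del$ always
emit $\#$, and the other states never do. A prompt is a string
\[
s=(S_n,\xt),\qquad S_n=(x_1,y_1,\#,\dots,x_n,y_n,\#),
\]
with inputs in $\Tok^{k-1}$, $k\ge2$, and outputs in $\Tok$. Under the prompt
distribution $\pp$, the examples $(x_i,y_i)$ are i.i.d. We write $\Prm$ for
the set of all prompts with $n$ examples. A prompt followed by its output has
length $N=n(k+1)+k$, and KL divergences are taken on $\Tok^N$, in nats. For a
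shorter string or a set of shorter strings, $p(\cdot)$ is the probability of
the prefix.

The correct answer is $y^*(s)=\argmax_y\pp(y\mid\xt)$, fixed arbitrarily where
this does not determine it. We say that $q$ \emph{fails on} $s$ if
$\argmax_y q(y\mid s)$ is unique and differs from $y^*(s)$. Let $n_0$ be the
number of examples beyond which $p$ answers correctly. Our proof works for any
integer $n_0$.

\begin{tcolorbox}[colback=gray!15!white,colframe=gray!75!black,
title={Rare prompts can be given any answers}]
If a set of prompts has total probability below $\eps$, then a model can give
prescribed answers to all of them, while its log-loss exceeds that of $p$ by
at most $\eps$ on every sequence.
\end{tcolorbox}

We state the result in two forms. The first covers all prompts at once, as the
original proof sets out to do. The second follows the convention of
\citet[Appx.~B]{reizinger} that the prompt is sampled and then held fixed.
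Appx.~\ref{app:framework} relates the hypotheses to theirs.

\begin{proposition}[$\eps$-non-identifiability of ICL]\label{prop:main}
Let $\eps>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that $p(h_{t+1}\in\Del\mid h_t=h,\theta)\le c<1$ for all $h$ and
$p_0$-almost all $\theta$. Take any $n_1\ge n_0$ with $c^{n_1}<\eps$. For
every $n\ge n_1$, there is a distribution $q_n$ with $\kl{p}{q_n}\le\eps$ that
fails on every prompt in $\Prm$.
\item Let $p$ be any distribution on token sequences, and suppose that
$\rho:=\max_{x,y}\pp(x,y)<1$. Almost surely over the sampled examples, there
is $n_1\ge n_0$ such that, for every $n\ge n_1$, some $q_n$ with
$\kl{p}{q_n}\le\eps$ fails on $(S_n,\xt)$ for every $\xt$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof (Sketch)]
Distribute extra mass $\eps$ over wrong answers, giving more than $p(s)$ to
the one after prompt $s$, and divide by $1+\eps$. This is possible when the
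targeted prompts have total probability below $\eps$. In (i), each of the $n$
delimiters costs a factor $c$. In (ii), at most $1/\eps$ strings of a given
length have probability at least $\eps$, and a long sample avoids them.
Appx.~\ref{app:proof} contains the complete proof.
\end{proof}

\section{Discussion: what the construction gives}

\textbf{A bound on every sequence.}
Our model satisfies $-\log q_n(z)\le-\log p(z)+\eps$ for each $z\in\Tok^N$.
Its excess log-loss on whole sequences is thus at most $\eps$ under every test
distribution, including one that consists only of prompts with their correct
answers.

\textbf{Differences from the original model.}
The model of \citet{reizinger} agrees with $p$ on sequences without prompt
structure, whereas ours rescales them by $1/(1+\eps)$. Their estimate of the
attainable divergence approaches $c^n\log2$, and ours approaches $c^n$.
Neither feature is part of their proposition. In both proofs, $q_n$ depends on
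$n$ and is not restricted to any architecture.

\begin{question}
How large must a Transformer be to approximate $p$ within KL divergence $\eps$
and still fail on every prompt in $\Prm$?
\end{question}

\section{Conclusion}

The $\eps$-non-identifiability of ICL follows from two facts: adding mass
$\eps$ costs at most $\eps$ in KL divergence, and long prompts have less mass
than that. The proof never uses how, or whether, $p$ itself learns in context.

\appendix

\section{Framework and assumptions}\label{app:framework}

In the framework of \citet{xie}, each example is generated by drawing a start
state from a fixed distribution and running the HMM of a concept $\theta^*$
for $k$ tokens. Besides the emission rule for $\Del$ in \S\ref{sec:main}, we
need only the following parts of its assumptions.

\begin{assumption}[Delimiter transitions]\label{ass:delim}
For $\theta\ne\theta^*$, the probability of moving from any state to a
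delimiter state is below a constant $c_2<1$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
Under $\theta^*$, every transition has probability above $c_5>0$, and every
token is emitted by some state with probability above $c_6>0$.
\end{assumption}

The first is from Assumption~B.2 of \citet{reizinger}. The second is from
Assumption~5 of \citet{xie}, which they inherit without restating it.
Assumption~\ref{ass:delim} has two readings, which coincide when $|\Del|=1$.

\textbf{A bound on the total probability of entering $\Del$.}
The original proof needs this reading when it bounds the probability of $n$
delimiters by $c_2^n$, since it does not sum over the delimiter states
visited. It also treats $\{\theta^*\}$ as a null set of the prior. The
hypothesis of (i) then holds with $c=c_2$. We can allow an atom at $\theta^*$
as well. By Assumption~\ref{ass:reg}, a non-delimiter state exists and is
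entered with probability above $c_5$ under $\theta^*$, so
$c=\max\{c_2,1-c_5\}$ works.

\textbf{A bound for each state of $\Del$ separately.}
This weaker reading is the one in the displayed formula of Assumption~B.2.
Part (ii) covers it, because (ii) does not use Assumption~\ref{ass:delim} at
all. Indeed, by Assumption~\ref{ass:reg}, each token has conditional
probability at least $c_5c_6$ of being the output, given any input. There are
at least two tokens, so $\rho\le1-c_5c_6<1$. Under this reading, the
conclusion cannot be extended from almost every sample to every prompt
(Appx.~\ref{app:example}).

\section{Proof of Proposition~\ref{prop:main}}\label{app:proof}

\begin{proof}
Step 1 constructs the model. Step 2 then gives (i). Step 3 can be used in
place of Step 2, and gives (ii).

\paragraph{Step 1: adding mass.}
Let $A\subseteq\Prm$ be nonempty with $p(A)<\eps$. For each $s\in A$, choose a
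wrong answer $w(s)\ne y^*(s)$ and a number $m(s)>p(s)$, so that
$\sum_{s\in A}m(s)=\eps$. For instance, take $m(s)=p(s)+(\eps-p(A))/|A|$.
Define the probability distribution
\[
q_n=\frac{1}{1+\eps}\Big(p+\sum_{s\in A}m(s)\,\delta_{(s,w(s))}\Big)
\]
on $\Tok^N$, where $\delta_z$ is the unit mass at $z$. Since
$p\le(1+\eps)q_n$ everywhere,
\[
\kl{p}{q_n}=\mathbb{E}_p\log\frac{p}{q_n}\le\log(1+\eps)\le\eps.
\]
For $s\in A$ and $y\ne w(s)$,
\[
(1+\eps)\,q_n(s,y)=p(s,y)\le p(s)<m(s)\le(1+\eps)\,q_n(s,w(s)).
\]
Hence $w(s)$ is the unique maximizer of $q_n(\cdot\mid s)$, and $q_n$ fails on
every $s\in A$.

\paragraph{Step 2: all prompts.}
A sequence starts with a prompt in $\Prm$ exactly when its hidden state lies
in $\Del$ at the times $j(k+1)$, $j=1,\dots,n$. Given $\theta$ and all earlier
hidden states, each of these $n$ events has probability at most $c$, by the
Markov property. So $p(\Prm\mid\theta)\le c^n$ for almost all $\theta$.
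Averaging over $\theta$ gives $p(\Prm)\le c^n<\eps$ for $n\ge n_1$. Step 1
with $A=\Prm$ proves (i).

\paragraph{Step 3: a sampled prompt.}
At most $1/\eps$ strings $u$ of length $n(k+1)$ have $p(u)\ge\eps$. The
examples are independent, so $S_n$ equals any given string with probability at
most $\rho^n$. Therefore
\[
\Pr\big[p(S_n)\ge\eps\big]\le\rho^n/\eps.
\]
These bounds are summable. By the Borel--Cantelli lemma, there is almost
surely an $n_1\ge n_0$ with $p(S_n)<\eps$ for all $n\ge n_1$. Step 1 with
$A=\{S_n\}\times\Tok^{k-1}$, for which $p(A)=p(S_n)$, proves (ii).
\end{proof}

\section{Why the two readings differ}\label{app:example}

This example is not used in the proof. It shows that, if
Assumption~\ref{ass:delim} bounds each delimiter state separately, some
prompts may be impossible to corrupt at small cost.

Let $k=2$ and $\Tok=\{a,\#\}$. States $1,2$ emit $a$, and states $3,4$ emit
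$\#$. Every start distribution, including that of the examples, is
$\pi=(\frac13,\frac13,\frac16,\frac16)$. The prior is uniform on two concepts:
\begin{itemize}[nosep,leftmargin=*]
\item under $\theta^*$, the states are i.i.d.\ with law $\pi$;
\item under $\theta'$, state $1$ moves to $2$, state $2$ moves to $3$ or $4$
with equal probability, and states $3,4$ move to $1$.
\end{itemize}
Assumptions 1--5 of \citet{xie} hold in their statewise form, with
$c_1=c_5=\frac17$, $c_2=\frac23$, $c_3=c_4=c_8=\frac16$ and $c_6=\frac12$ in
their notation, and with no shift in the start distribution. The correct
answer is always $a$. For $n\ge1$ and $s\in\Prm$, we have
$p(s,\#\mid\theta')=0$ and $p(s,a\mid\theta^*)=2p(s,\#\mid\theta^*)>0$. So $p$
answers every such prompt correctly.

Now take $s=(a,a,\#)^n\,a$, which has positive probability under $\pp$. Since
$p(s,a\mid\theta')=\frac13$, we get $p(s,a)-p(s,\#)\ge\frac16$. Any $q$ with
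$q(s,\#)\ge q(s,a)$ therefore has $\|p-q\|_1\ge\frac16$. Pinsker's inequality,
$\kl{p}{q}\ge\frac12\|p-q\|_1^2$, gives $\kl{p}{q}\ge\frac1{72}$ for every
$n\ge1$. Thus a statement about every prompt is false under the statewise
reading, while Proposition~\ref{prop:main}(ii) still applies.

\end{document}
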